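# Quantized minimum error entropy learning under input-dependent multimodal noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The quantized minimum error entropy (QMEE) criterion fits the output weights of a broad learning system by gathering the errors around a few codes. This paper asks whether that structure suffices for learning when the noise depends on the input. The background noise is assumed to lie within $\epsilon$ of $L$ unknown codes, which an adversary assigns after seeing all the data. Independent outliers of unknown law may occur at any fixed frequency below one. For $d$ features whose one-dimensional projections have bounded densities, $O(dL^4)$ samples place every global QMEE solution within $O(L^2\epsilon)$ of the true weights. For standard Gaussian features, a deterministic algorithm reaches this accuracy from $d\,\mathrm e^{O(L^4)}$ samples. Its running time is $\mathrm e^{O(L^4\log^2 2L)}$ times a polynomial whose degree does not depend on $L$. The exponent $L^4$ is optimal for statistical query algorithms: for every $s$ and all large $L$ and $d$, an algorithm making $d^s$ queries needs an oracle sample size of at least $\min\{d^s,\ d\,\mathrm e^{c_sL^4}/\log d\}$.

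**Keywords** quantized minimum error entropy, broad learning system, multimodal noise, robustness, convergence, statistical query

## 1 Introduction

The broad learning system (BLS) [1] generates its features at random, so its training is a linear regression. Least squares is easily disturbed by outliers, and the minimum error entropy (MEE) criterion [2] and its quantized version QMEE [3] are robust alternatives. Zhang, Liu and Chen [4] combined QMEE with BLS to handle multimodal noise mixed with outliers. They reported good experimental results and gave a condition for a fixed-point iteration to converge at large bandwidths. They did not bound the distance from its limit to the true weights.

QMEE rewards one property of the errors, namely that they gather around a few codes. This property does not involve independence. The distinction matters, because a noise mode often reflects an unrecorded state, such as a batch or an operating regime, which also affects the input. For example, with standard Gaussian features $a$ and the two-valued noise $c\cdot\mathrm{sign}(a^{\mathrm T}v)$, least squares has a bias of length $c\sqrt{2/\pi}$. It is therefore natural to ask whether a small codebook alone allows the weights to be learned, and at what cost.

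Existing theory does not settle this question. MEE is consistent under independent noise but can be inconsistent otherwise [5], and the robustness bound in [6] concerns one parameter. If $L$ narrow modes are independent of $d$ Gaussian features, Huber regression on differences of samples succeeds with $O(dL^2)$ samples [7]. The recent results in [8, 9] also assume independence. Work on mixtures of regressions uses independent labels [10, 11], a prescribed selection rule [12], or smooth mixing proportions [13]. Ref. [14] allows input-dependent contamination, but a majority of the responses must follow one mode. The general tool for a small fraction of well-fitted samples is list-decodable regression [15, 16]. For a fraction $1/L$, those algorithms take $d^{\mathrm{poly}(L)}$ samples and time.

This paper lets an adversary choose the modes and keeps the independent outliers of [4]. It makes three contributions.

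(1) The QMEE criterion is shown to be valid in this model. If the projections of the features have bounded densities, its global solutions have error $O(L^2\epsilon)$ from $O(dL^4)$ samples. For Gaussian features, no estimator from $N$ samples improves this error by more than a factor $O(\sqrt{\log N})$ (Theorem 1).

(2) For standard Gaussian features, a globally convergent algorithm attains the same error from $d\,\mathrm e^{O(L^4)}$ samples. The sample size is linear in $d$, and $L$ does not enter the exponent of $d$ in the running time (Theorem 2).

(3) For the same features, a statistical query (SQ) lower bound matches this sample size wherever it is polynomial in $d$, up to the constant in the exponent and a factor $\log d$ (Theorem 3). Within the SQ framework, dependence thus raises the number of samples per weight from at most $O(L^2)$ to $\mathrm e^{\Omega(L^4)}/\log d$.

Several ideas are borrowed. Moments of the features on slices of the response come from inverse regression [17]. Descent along directions found from moments appears in [10, 18], and the tails of clean covariates are exploited in [14]. Bounds that hold for all subsets of a sample are standard in robust estimation [19]. The SQ analysis follows the moment-matching method of [8, 20–22]. The new ingredients are a difference-set argument for finding an informative slice, a proof that outliers cannot cancel all such slices, and the codebook used in the lower bound.

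Section 2 recalls BLS-QMEE and states the model. Section 3 treats the criterion, the algorithm and its convergence. Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

## 2 Brief review of BLS-QMEE and the noise model

BLS maps the $i$th input to a vector $a_i\in\mathbb R^d$ of feature and enhancement nodes. Output weights $w$ give the errors $e_i=y_i-a_i^{\mathrm T}w$, $i=1,\dots,N$. Take both the bandwidth and the quantization threshold equal to $h>0$, and omit the ridge term. QMEE then maximizes the information potential

$$\hat I_h(w)=\frac1{N^2}\sum_{i=1}^N\sum_{j=1}^N\exp\Big(-\frac{(e_i-Q[e_j])^2}{2h^2}\Big).\tag{1}$$

Only the property $|Q[e_j]-e_j|\le h$ of the quantizer is used below. It holds for the quantizers of [3, 4].

As in the experiments of [4], the responses are

$$y_i=a_i^{\mathrm T}w^*+(1-\mu_i)U_i+\mu_iV_i .\tag{2}$$

Samples with $\mu_i=0$ are called inliers, and those with $\mu_i=1$ are called outliers. Two assumptions define the model.

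- **Outliers.** The triples $(a_i,\mu_i,V_i)$ are i.i.d., the pair $(\mu_i,V_i)$ is independent of $a_i$, and $\Pr\{\mu_i=0\}\ge\alpha>0$. The law of $V_i$ is arbitrary and unknown.
- **Background noise.** There is a set $\mathcal C$ of at most $L$ real codes with $\mathrm{dist}(U_i,\mathcal C)\le\epsilon$ for every inlier. Both $\mathcal C$ and the $U_i$ may be chosen after seeing $w^*$ and all the triples.

No separation between the codes is required, and an intercept is absorbed in $\mathcal C$. A mixture of $L$ Gaussian modes with standard deviation $\sigma$ is covered, with high probability, by $\epsilon=O(\sigma\sqrt{\log N})$.

Throughout, $\Delta=w^*-w$, $\varphi$ is the density of $Z\sim\mathcal N(0,1)$, and $C$ denotes absolute constants. The bound $\Pr\{|Z|>x\}\le\mathrm e^{-x^2/2}$ is used freely. Consider the events

$$\{\mu=j,\ \ \mu V+a^{\mathrm T}\Delta\in I,\ \ a^{\mathrm T}v\in I'\},\tag{3}$$

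where $j\in\{0,1\}$, $\Delta,v\in\mathbb R^d$, and $I,I'$ are intervals. The sample is called *$\eta$-accurate* if every such event has empirical frequency within $\eta$ of its probability. These events are intersections of at most five half-spaces in the variables $(a,\mu V,\mu)$, so their VC dimension is $O(d)$. By the VC and bounded difference inequalities [23], a sample of size $N\ge Cd/\eta^2$ is $\eta$-accurate with probability at least $1-\mathrm e^{-d}$. This property does not involve the adversary's choices.

## 3 QMEE-based learning with input-dependent modes

This section first shows that a large information potential certifies accurate weights. It then constructs such weights by a descent method and proves that the method converges.

### 3.1 Accuracy of the QMEE criterion

Let $f_n$ be the fraction of errors in the cell $[nh,(n+1)h)$. Two errors in the same cell give a term of at least $\mathrm e^{-2}$ in (1), and $1+2\sum_{k\ge0}\mathrm e^{-k^2/2}<5$. Hence

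$$\mathrm e^{-2}\sum_n f_n^2\le\hat I_h(w)\le5\max_n f_n.\tag{4}$$

Only (4) is used in the sequel. The histogram potential $\sum_nf_n^2$ also satisfies it and can be computed by sorting, so it may replace $\hat I_h$ everywhere.

Let $\omega(t)$ be the supremum of $\Pr\{a^{\mathrm T}u\in I\}$ over unit vectors $u$ and intervals $I$ of length $t$.

**Lemma 1.** Let $h\ge\epsilon$, and let the sample be $\eta$-accurate with $\eta\le\alpha^2/(3000L^2)$.

(a) If $\Pr\{|a^{\mathrm T}\Delta|\le h\}\ge2/3$, then $\hat I_h(w)\ge\alpha^2/(150L)$.

(b) If $\hat I_h(w)\ge\alpha^2/(150L)$ and $\Delta\ne0$, then $\omega(3h/\|\Delta\|)\ge\alpha^2/(1500L^2)$.

*Proof.* (a) At least a fraction $2\alpha/3-\eta\ge\alpha/2$ of the samples are inliers with $|a_i^{\mathrm T}\Delta|\le h$. Their errors lie within $2h$ of $\mathcal C$, hence in at most $5L$ cells. The Cauchy–Schwarz inequality gives $\sum f_n^2\ge\alpha^2/(20L)$, and (4) applies.

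(b) An inlier in a given cell has $a_i^{\mathrm T}\Delta$ in one of $L$ intervals of length $3h$. An outlier in that cell has $V_i+a_i^{\mathrm T}\Delta$ in one interval of length $h$. By independence,

$$f_n\le L\,\omega(3h/\|\Delta\|)+2L\eta .$$

By (4), some $f_n$ is at least $\alpha^2/(750L)$, and the claim follows. ∎

**Theorem 1.** Let $\epsilon>0$.

(i) If $N\ge CdL^4/\alpha^4$, the following holds with probability at least $1-\mathrm e^{-d}$, for all admissible background noise. Every $w$ with $\hat I_\epsilon(w)\ge\hat I_\epsilon(w^*)$ satisfies $\|w-w^*\|\le3\epsilon/t$ for each $t>0$ with $\omega(t)<\alpha^2/(1500L^2)$. In particular, if all unit projections $a^{\mathrm T}u$ have densities bounded by $M$, then

$$\|w-w^*\|\le4500ML^2\epsilon/\alpha^2 .$$

(ii) Let $a_i\sim\mathcal N(0,I_d)$. For every estimator there is an instance without outliers on which its error is at least $L^2\epsilon/\sqrt{8\log 4N}$ with probability at least $3/8$.

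*Proof.* For (i), apply Lemma 1(a) to $w^*$ and Lemma 1(b) to $w$.

For (ii), compare the weights $0$ with codes $\{\epsilon,3\epsilon,\dots,(2L-1)\epsilon\}$ against weights $w'$ with codes $\mathcal C'=\{L^2\epsilon-2Lj\epsilon:0\le j<L\}$. Take $\|w'\|=L^2\epsilon/\sqrt{2\log4N}$. With probability at least $3/4$, all $|a_i^{\mathrm T}w'|$ are at most $L^2\epsilon$. In that case $a_i^{\mathrm T}w'=U_i-U_i'$ for some $U_i\in[0,2L\epsilon]$ and $U_i'\in\mathcal C'$. Both instances can then produce the same responses $y_i=U_i$, and any output is at distance at least $\|w'\|/2$ from $0$ or from $w'$. ∎

By compactness, $\omega(t)\to0$ as $t\to0$ whenever no affine hyperplane has positive probability. Part (i) therefore applies to a BLS with analytic activations and an input density, once affinely redundant nodes are removed.

### 3.2 Quantized moment descent

Theorem 1 does not say how to find good weights. From now on, $a_i\sim\mathcal N(0,I_d)$.

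The method rests on the following observation. An inlier has error $U_i+a_i^{\mathrm T}\Delta$, which is close to a code only if $a_i^{\mathrm T}\Delta$ is close to a difference of two codes. There are at most $L^2$ differences, so they leave a gap within $O(L^2)$ standard deviations of zero. Some errors must therefore fall far from all codes. Every inlier found there has an unusually large component along $\Delta$, and local moments of the features can reveal this direction.

Let $b_n$ be the hat function with support $[n,n+2]$ and $b_n(n+1)=1$. Let $B_n$ be the quadratic spline with support $[n-1,n+2]$ and $B_n'=b_{n-1}-b_n$. The functions $b_n$ and $B_n$, $n\in\mathbb Z$, are called *windows*. They are unimodal with values in $[0,1]$, and $B_n\ge1/2$ on $[n,n+1]$. For weights $w$ and a cell width $r$, put

$$g_n=\frac1N\sum_{i=1}^N b_n(e_i/r)\,a_i,\qquad X_n=\frac1N\sum_{i=1}^N B_n(e_i/r)\,(a_ia_i^{\mathrm T}-I_d).\tag{5}$$

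The *score* of $b_n$ is $\|g_n\|$, and the score of $B_n$ is the largest eigenvalue of $X_n$. The parameters, which are not optimized, are

$$T=2000L^2,\quad\delta=\alpha\mathrm e^{-T^2},\quad\theta=\delta^6,\quad m=\lceil\log(\mathrm e/\theta)\rceil,\quad\gamma=\frac1{\sqrt{8m}},\quad\kappa=\frac{1800L^2}{\alpha^2}.\tag{6}$$

---

**Algorithm 1** Candidate directions

**Input:** weights $w$, cell width $r$.
**Output:** a set $\mathcal D(w,r)$ of at most $2m^2$ unit vectors.

1. Compute (5) for the windows that contain an error.
2. Among the windows with positive score, retain the $m$ with the highest scores, or all of them if there are fewer.
3. For each retained $b_n$, output $\pm g_n/\|g_n\|$.
4. For each retained $B_n$, output the leading $\min\{m,d\}$ orthonormal eigenvectors of $X_n$, with both signs.

---

**Algorithm 2** Quantized moment descent

**Input:** the training set, $L$, $\alpha$, $\epsilon>0$, and a bound $R\ge\|w^*\|$.
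**Output:** weights $w$.

1. Set $w=0$.
2. While $R>2\kappa\epsilon$:
   - set $h=R/(2\kappa)$, $r=R$ and $\mathcal W=\{w\}$;
   - while $r>h$, add to $\mathcal W$ all points $x+\gamma rv$ with $x$ in the current $\mathcal W$ and $v\in\mathcal D(x,r)$, and then multiply $r$ by $\sqrt{1-\gamma^2}$;
   - let $w$ maximize the histogram potential of width $h$ over $\mathcal W$, and halve $R$.

---

### 3.3 Convergence analysis

**Theorem 2.** Let $a_i\sim\mathcal N(0,I_d)$ in model (2), and let $N\ge Cd/\theta^4=d\,\alpha^{-24}\mathrm e^{O(L^4)}$. With probability at least $1-2\mathrm e^{-d}$, for all admissible background noise, Algorithm 2 maintains $\|w-w^*\|\le R$ and returns weights with

$$\|w-w^*\|\le3600L^2\epsilon/\alpha^2 .$$

For fixed $\alpha$, it uses $\mathrm e^{O(L^4\log^22L)}\,N(d^2+\log N)\log(2+R/\epsilon)$ arithmetic operations, where $R$ is the initial bound and the singular value decomposition of a $k\times d$ matrix is counted as $O(kd^2)$ operations.

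If the background noise takes at most $L$ values, $\epsilon$ can be arbitrarily small, and the iterates converge linearly to $w^*$.

The proof needs three lemmas. For $\Delta\neq0$, write

$$u=\frac{\Delta}{\|\Delta\|},\qquad\rho=\frac{\|\Delta\|}r,\qquad Z_i=a_i^{\mathrm T}u,\qquad q_n=\Pr\{\mu=1,\ V/r+\rho Z\in[n,n+1)\}.$$

Gaussian integration by parts shows that the outlier terms of $g_n$ and $X_n$ have the respective expectations

$$\rho\,(q_n-q_{n+1})\,u,\qquad\rho^2(q_{n-1}-2q_n+q_{n+1})\,uu^{\mathrm T}.\tag{7}$$

**Lemma 2.** Under the assumptions of Theorem 2, with probability at least $1-2\mathrm e^{-d}$, the sample is $\theta^2$-accurate and has the following properties.

(a) For all $k_1,\dots,k_N\in[0,1]$ and all orthogonal projections $\Pi$ of rank at most $m$,

$$\frac1N\sum_ik_i\|\Pi a_i\|^2\le21m\Big(\theta+\frac1N\sum_ik_i\Big).$$

(b) For all $w\ne w^*$, $r$ and $n$, the outlier terms of $g_n$ and $X_n$ are within $\theta$ of (7), in Euclidean and operator norm respectively.

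*Proof.* Put $\eta=\theta^2$. Accuracy follows from Section 2, and $d/N\le\eta$.

(a) Let $A_S$ be the feature matrix of a set $S$ of $s\ge1$ samples. The function $\sup_\Pi\|A_S\Pi\|_F$ is 1-Lipschitz in $A_S$. Its mean is at most $\sqrt m\,\mathrm E\|A_S\|\le\sqrt m(\sqrt s+\sqrt d)$, and it exceeds its mean by $t$ with probability at most $\mathrm e^{-t^2/2}$ by Gaussian concentration. Take $t^2=4s\log(\mathrm eN/s)+2d$. There are at most $(\mathrm eN/s)^s$ sets of size $s$. Thus, with probability at least $1-\mathrm e^{-d}$, every $S$ satisfies

$$\frac1N\sum_{i\in S}\|\Pi a_i\|^2\le3mx+9m\eta+12x\log(\mathrm e/x),\qquad x=|S|/N.\tag{8}$$

Since $x\log(\mathrm e/x)\le(x+\theta)m$, this proves (a) when all $k_i\in\{0,1\}$. Integration over the sets $\{i:k_i>t\}$, $0<t<1$, gives the general case.

(b) Fix a unit vector $v$, an interval $I$ and $j\in\{1,2\}$, and consider the empirical mean of $\mu_i\mathbf 1\{e_i\in I\}(a_i^{\mathrm T}v)^j$. Let $K^2=2\log(1/\eta)\le4m$. The part with $|a_i^{\mathrm T}v|\le K$ is an integral of indicators of events (3), so it deviates from its expectation by at most $2K^2\eta$.

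At most $3\eta N$ outliers have $|a_i^{\mathrm T}v|>K$. By (8) they contribute at most $90m\eta$, and the corresponding expectation is at most $(K^2+2)\eta$. For $j=0$ the deviation is at most $\eta$. These bounds sum to less than $110m\theta^2\le\theta$. Every window is an average of indicators of intervals, so (b) follows. ∎

The rest of this section is deterministic and assumes the conclusions of Lemma 2. The *signal* of $b_n$ is $|u^{\mathrm T}g_n|$, and that of $B_n$ is $u^{\mathrm T}X_nu$. The *load* of a window $b$ is

$$p=\theta+\frac1N\sum_{\text{inliers}}b(e_i/r).$$

Outliers may cancel the signal of any particular window. The next lemma shows that cancelling all the signals would require outliers of total probability greater than one.

**Lemma 3.** If $r\ge\epsilon$ and $1/2\le\rho\le1$, then some window has signal at least $100p+\delta^5$.

*Proof.* Rescale so that $r=1$, and suppose that no such window exists. Call $n$ *far* if $\mathrm{dist}([n-1,n+2],\mathcal C)\ge101$. The other indices form a union of at most $L$ blocks, each of at most 205 consecutive integers. If $n$ is far, every inlier with $e_i\in[n-1,n+2]$ has $|Z_i|\ge100$. For such an inlier,

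$$Z_i^2-101\ge Z_i^2/2,\qquad|Z_i|+100\le Z_i^2/50 .$$

Let $E_n$ be $1/N$ times the sum of $Z_i^2$ over the inliers with $e_i\in[n,n+1)$. Put $\tau=\delta^5+101\theta\le2\delta^5$. Apply the supposition to $B_n$ and to $b_n$, and use Lemma 2(b). For every far $n$, this gives

$$E_n/4\le\rho^2(2q_n-q_{n-1}-q_{n+1})+\tau,\tag{9}$$

$$\rho\,|q_n-q_{n+1}|\le(E_n+E_{n+1})/50+\tau.\tag{10}$$

*Step 1: some $q_{n_0}$ is at least $\delta$.* The points within 105 of the difference set $\mathcal C-\mathcal C$ have measure at most $210L^2<\rho T$. Hence there is $t\in[0,T]$ with $\mathrm{dist}(\rho t,\mathcal C-\mathcal C)\ge105$.

At least a fraction $\alpha\varphi(T+1)-\theta^2\ge64L\delta$ of the samples are inliers with $Z_i\in[t,t+1]$. Their errors lie in $\mathcal C+\rho t+[-1,2]$. This set meets at most $4L$ cells and has distance at least 103 from $\mathcal C$, so all these cells are far. Therefore $E_{n_0}\ge16\delta$ for some far $n_0$, and (9) gives $q_{n_0}\ge\delta$.

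*Step 2: $q_n$ is nearly constant along far indices.* Let $k,\dots,l$ be $\ell\le2\delta^{-2}$ consecutive far indices. The sum of (9) telescopes, and so

$$\sum_{n=k}^lE_n\le4\rho^2(q_k+q_l)+4\ell\tau .$$

Sum (10) over $k\le n<l$, insert this bound, and divide by $\rho$. The result is

$$|q_k-q_l|\le0.16(q_k+q_l)+2.32\,\ell\tau\le0.16(q_k+q_l)+10\delta^3 .$$

Consequently,

$$q_k\ge\delta^2\ \Longrightarrow\ q_l\ge q_k/2.\tag{11}$$

*Step 3: $q_n$ cannot drop quickly elsewhere.* Let $\Lambda=\sqrt{\log(1/\delta)}\ge T$, so that $\Pr\{Z>2\Lambda\}\le\delta^2/2$. For every $n$, a shift of $Z$ by $1/\rho$ gives

$$q_{n+1}=\mathrm E\Big[\mu\,\mathbf 1\{V+\rho Z\in[n,n+1)\}\,\mathrm e^{-Z/\rho-1/(2\rho^2)}\Big]\ge\mathrm e^{-4\Lambda-2}\,(q_n-\delta^2/2).$$

Consequently,

$$q_n\ge\delta^2\ \Longrightarrow\ q_{n+1}\ge\mathrm e^{-5\Lambda}q_n.\tag{12}$$

*Step 4: contradiction.* Let $n_0\le n\le n_0+\delta^{-2}$. The path from $n_0$ to $n$ consists of at most $L+1$ runs of far indices and at most $206L$ other steps. Induction on $n$, using (11) and (12), gives

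$$q_n\ge\delta\,2^{-L-1}\mathrm e^{-1030L\Lambda}\ge\delta\,\mathrm e^{-\Lambda^2}=\delta^2 .$$

There are more than $\delta^{-2}$ such indices, which contradicts $\sum_nq_n\le1$. ∎

The adversary can also create large moments in misleading directions. Lemma 2(a) limits their total size.

**Lemma 4.** If $r\ge\epsilon$ and $1/2\le\rho\le1$, then some $v\in\mathcal D(w,r)$ satisfies $u^{\mathrm T}v\ge2\gamma$.

*Proof.* Again let $r=1$. For a window with load $p$, write $g_n=\xi u+g'$ or $X_n=\xi uu^{\mathrm T}+X'$, where the first term is (7). Lemma 2 and the Cauchy–Schwarz inequality give

$$\|g'\|\le6\sqrt m\,p,\qquad X'\succeq-pI_d,\qquad\mathrm{tr}(\Pi X')\le22mp\quad(\operatorname{rank}\Pi\le m).\tag{13}$$

The first claim is that some retained window has signal at least $100p$. This is clear if the window of Lemma 3 is retained. Otherwise, $m$ windows are retained, and each has score at least $\delta^5$.

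The inliers with $|Z_i|>\sqrt{2m}$ make up a fraction at most $\mathrm e^{-m}+2\theta^2\le\theta$ of the samples. Thus a window with $p>2\theta$ has its support within distance $\sqrt{2m}+1$ of $\mathcal C$. There are at most $2L(2\sqrt{2m}+6)<m$ such windows, so some retained window has $p\le2\theta$. Its score exceeds $22mp$, which forces $\xi>0$ in the matrix case. By (13), its signal is at least its score minus $23mp$. This is at least $\delta^5-46m\theta\ge100p$, and the claim holds.

Now take a retained window with signal $\beta\ge100p$. If it is $b_n$, then

$$\frac{(u^{\mathrm T}g_n)^2}{\|g_n\|^2}\ge\frac{\beta^2}{\beta^2+36mp^2}\ge\frac1{2m}.$$

If it is $B_n$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X_n$, with eigenvectors $v_j$. For $j>m$, interlacing and (13) give $\lambda_j\le\lambda_m(X')\le22p$. Also $\xi\le\beta+p$, so the positive eigenvalues among the first $m$ sum to at most $22mp+\beta+p$. Therefore

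$$\beta=\sum_j\lambda_j(u^{\mathrm T}v_j)^2\le(22mp+\beta+p)\max_{j\le m}(u^{\mathrm T}v_j)^2+22p .$$

The maximum is at least $0.78/(0.22m+1.01)\ge1/(2m)$. In both cases the lemma follows, because $1/(2m)=4\gamma^2$ and both signs are output. ∎

*Proof of Theorem 2.* Suppose that $\|w-w^*\|\le R$ at the start of an outer iteration. The inner loop keeps in $\mathcal W$ a point $x$ with $\|x-w^*\|\le r$. Indeed, if $\|x-w^*\|<r/2$, the same point serves for the next value of $r$. Otherwise Lemma 4 applies, since $r>h>\epsilon$, and it gives $v\in\mathcal D(x,r)$ with

$$\|w^*-x-\gamma rv\|^2\le\|w^*-x\|^2-4\gamma^2r\|w^*-x\|+\gamma^2r^2\le(1-\gamma^2)r^2 .$$

When the inner loop ends, $\mathcal W$ contains a point within $h$ of $w^*$. By Lemma 1(a), the selected $w$ has potential at least $\alpha^2/(150L)$. Since $\omega(t)\le0.4t$, Lemma 1(b) gives $\|w-w^*\|\le\kappa h=R/2$. This proves the invariant and the final bound $2\kappa\epsilon$.

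The inner loop has at most $\lceil16m\log2\kappa\rceil$ rounds, and each multiplies $|\mathcal W|$ by at most $2m^2+1$. For fixed $\alpha$, it follows that $|\mathcal W|\le\mathrm e^{O(L^4\log^22L)}$. Each sample lies in at most five windows, and the spectrum of $X_n$ is obtained from the weighted feature matrix of its own samples. One call of Algorithm 1 therefore costs $O(mNd^2+N\log N)$ operations. There are $O(\log(2+R/\epsilon))$ outer iterations. ∎

## 4 Lower bound

Step 1 of Lemma 3 looks $O(L^2)$ standard deviations into the tail, which costs the factor $\mathrm e^{O(L^4)}$. This section shows that an adversary with $L$ codes can hide any fixed number of moments up to such a distance.

### 4.1 A codebook that hides low-order moments

Let $H_j$ be the orthonormal Hermite polynomials of $\mathcal N(0,1)$.

**Lemma 5.** For every $k\ge1$ there is $c_k>0$ such that the following holds for all sufficiently large $L$. There are a set $\mathcal C\ni0$ of at most $L$ points and a pair $(Z,Y)$ with $Z\sim\mathcal N(0,1)$ such that

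$$\mathrm E[H_j(Z)\mid Y]=0\quad(1\le j\le k),\qquad Y-Z\in\mathcal C\ \text{ whenever }|Z|\le c_kL^2 .$$

*Proof.* Reducing $Z$ modulo a small spacing $h$ makes the conditional moments nearly Gaussian. Step 1 removes the remaining discrepancy with a second, irrationally shifted lattice. Step 2 rearranges the tails so that they need only a coarse lattice of codes.

*Step 1: exact moments.* Let $h\le1/2$ and $t_\nu=2\pi\nu/h$. For $1\le j\le k$, Poisson summation gives

$$F_j(x):=\sum_{z\in x+h\mathbb Z}H_j(z)\varphi(z)=\frac1{h\sqrt{j!}}\sum_{\nu\ne0}(-\mathrm it_\nu)^j\,\mathrm e^{-t_\nu^2/2}\,\mathrm e^{\mathrm it_\nu x}.$$

Define $S_j$ by dividing the $\nu$th term by $1-\mathrm e^{-2\pi\mathrm i\nu\sqrt2}$, and put $S_0=0$. The divisor has modulus at least $4\,\mathrm{dist}(\nu\sqrt2,\mathbb Z)\ge1/|\nu|$. Thus $S_j$ is real and $h$-periodic, it tends to zero uniformly as $h\to0$, and

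$$S_j(x)-S_j(x-\sqrt2h)=F_j(x),\qquad1\le j\le k.\tag{14}$$

For $0\le l\le k$, let the *node* $z_l(x)$ be the point of $x+h\mathbb Z$ in $[l,l+h)$. Put $\bar q=\varphi(k+1)/3$, and define weights $q_l(x)$ by

$$\sum_{l=0}^kq_l(x)H_j(z_l(x))=\bar q\sum_{l=0}^kH_j(l)+S_j(x),\qquad0\le j\le k .$$

As $h\to0$, the matrix of this system tends uniformly to the invertible matrix $(H_j(l))$, so $q_l(x)\to\bar q$ uniformly. Fix $h=h(k)$ with $0\le q_l(x)\le2\bar q$ for all $x$ and $l$. With $\delta_z$ denoting a point mass, set

$$\sigma_x=\sum_lq_l(x)\,\delta_{z_l(x)},\qquad\pi_x=\sum_{z\in x+h\mathbb Z}\varphi(z)\,\delta_z-\sigma_x+\sigma_{x-\sqrt2h}.$$

These measures have four properties.

- The measure $\pi_x$ is nonnegative, with mass at least $\bar q$ at each node $z_l(x)$.
- By (14), $\int H_j\,\mathrm d\pi_x=0$ for $1\le j\le k$.
- Since $\sigma_x$ is $h$-periodic, $\int_0^h\pi_x\,\mathrm dx=\mathcal N(0,1)$.
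- Every atom $z$ has $x-z\in\Gamma:=h\mathbb Z\cup(\sqrt2h+h\mathbb Z)$, and $x-z\in h\mathbb Z$ if $|z|>k+1$.

*Step 2: few codes.* The Lagrange basis polynomials $\ell_{x,l}$ of the nodes satisfy $|\ell_{x,l}(z)|\le K(1+|z|)^k$, where $K=K(k)$. Choose $B=B(k)\ge k+1$ so that, for all $x$,

$$\int_{|z|>B}K(1+|z|)^k\,\mathrm d\pi_x\le\bar q/2.\tag{15}$$

Let $J=\lfloor L/8\rfloor$. For $0\le i<J$, let $\tau_{x,i}$ be the restriction of $\pi_x$ to

$$\{z:\ |z|>B,\ \ x+ih-z\in Jh\mathbb Z\}.$$

These measures partition the part of $\pi_x$ on $\{|z|>B\}$. Let $\beta_{x,i}$ be the share of $\tau_{x,i}$ in the integral (15), so that $\sum_i\beta_{x,i}=1$. The signed measure

$$\tilde\tau_{x,i}=\sum_l\Big(\int\ell_{x,l}\,\mathrm d\tau_{x,i}\Big)\delta_{z_l(x)}$$

has the same moments as $\tau_{x,i}$ up to degree $k$, and its atoms have modulus at most $\beta_{x,i}\bar q/2$. Define

$$\tilde\pi_x=\pi_x-\sum_i(\tau_{x,i}-\tilde\tau_{x,i}),\qquad\pi_{x,i}=\tau_{x,i}-\tilde\tau_{x,i}+\beta_{x,i}\tilde\pi_x .$$

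The measure $\tilde\pi_x$ is nonnegative, is supported in $[-B,B]$, and has mass at least $\bar q/2$ at each node. Hence $\pi_{x,i}\ge0$. Moreover, $\sum_i\pi_{x,i}=\pi_x$, and each $\pi_{x,i}$ annihilates $H_1,\dots,H_k$.

Write $y\in[0,Jh)$ as $y=x+ih$ with $x\in[0,h)$, and give $(Z,Y)$ the law $\pi_{x,i}(\mathrm dz)\,\mathrm dy$. Then $Z\sim\mathcal N(0,1)$, and the required conditional moments vanish.

If $|Z|\le B$, then $Y-Z\in\Gamma\cap[-B,Jh+B]$. If $B<|Z|\le J^2h$, then $Y-Z\in Jh\mathbb Z\cap[-J^2h,J^2h+Jh]$. Let $\mathcal C$ be the union of these two sets. For large $L$, it has at most $4J+4B/h+4\le L$ points, and $J^2h\ge c_kL^2$. ∎

### 4.2 Statistical query analysis

An SQ algorithm accesses the distribution of $(a,y)$ through the oracle $\mathrm{VSTAT}(n)$ [24]. Given a function $f$ with values in $[0,1]$ and mean $p$, the oracle returns any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This models methods that use averages over $n$ samples, such as gradient and moment methods.

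**Theorem 3.** For every integer $s\ge1$ there are $c_s,C_s,L_s>0$ such that the following holds for $L\ge L_s$ and $d\ge10$.

(i) There are i.i.d. instances of (2), indexed by unit vectors $w^*$, with standard Gaussian features, no outliers, $\epsilon=0$ and one known codebook, that have the following property. Suppose that an SQ algorithm makes at most $d^s$ queries to $\mathrm{VSTAT}(n)$, where

$$n\le\min\{d^s,\ d\,\mathrm e^{c_sL^4}/\log d\}.$$

Then, for a uniformly random $w^*$ and a suitable valid oracle, its output is within $1/2$ of $w^*$ with probability at most $C_s/d$.

(ii) If input-dependent outliers are allowed at frequency at most $\mathrm e^{-c_sL^4}$, the same conclusion holds for all $n\le d^s$.

*Proof.* Take $k=4s+1$ in Lemma 5. Below, $C_k$ denotes constants that depend only on $k$.

*Step 1: the instances.* Let $Y'=Y$ if $|Z|\le c_kL^2$, and let $Y'=Z$ otherwise. Then $Y'-Z\in\mathcal C$ always. Under $P_u$, draw $a\sim\mathcal N(0,I_d)$, and then draw $y$ from the law of $Y'$ given $Z=a^{\mathrm T}u$. This is an instance with $w^*=u$. Under $P_0$, let $a$ and $y$ be independent with the same marginals.

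Put $\zeta_j(Y')=\mathrm E[H_j(Z)\mid Y']$, so that $\|\zeta_j\|_2\le1$. For $1\le j\le k$ and $|g|\le1$,

$$\mathrm E[H_j(Z)g(Y')]=\mathrm E[H_j(Z)(g(Y')-g(Y))]\le2\mathrm e^{-c_k^2L^4/4}.$$

This bounds $\|\zeta_j\|_1$. Since $\|\zeta_j\|_2\le\|\zeta_j\|_1^{1/3}\|H_j\|_4^{2/3}$ by the Hölder and Jensen inequalities,

$$\|\zeta_j\|_2\le\zeta:=C_k\mathrm e^{-c_k^2L^4/12},\qquad1\le j\le k.\tag{16}$$

*Step 2: expansion of a query.* Let $f$ be bounded, with mean 0 and variance 1 under $P_0$. Let $T_j(y)$ be the degree-$j$ Hermite coefficient tensor of $f(\cdot,y)$, so that $\sum_j\mathrm E\|T_j\|_F^2=1$. Averaging the degree-$j$ component over the directions orthogonal to $u$ gives $\langle T_j(y),u^{\otimes j}\rangle H_j(a^{\mathrm T}u)$. Therefore, in $L^2$ of the unit sphere,

$$\mathrm E_{P_u}f=\sum_{j\ge1}\langle W_j,u^{\otimes j}\rangle,\qquad W_j=\mathrm E[\zeta_j(Y')T_j(Y')].\tag{17}$$

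Here $\sum_j\|W_j\|_F^2\le1$, and $\|W_j\|_F\le\zeta$ for $j\le k$.

To see that the series converges, let $u,u'$ be independent and uniform on the sphere, and let $\mathrm Eg(u)^2=1$. Then

$$\|\mathrm E[g(u)u^{\otimes j}]\|_F^2=\mathrm E[g(u)g(u')(u^{\mathrm T}u')^j]\le\mathrm E|u_1|^j .$$

By duality, $\mathrm E\langle W,u^{\otimes j}\rangle^2\le\|W\|_F^2\,\mathrm E|u_1|^j$. The density of $u_1$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$, so the Cauchy–Schwarz inequality gives

$$\mathrm E\Big(\sum_{j>k}\langle W_j,u^{\otimes j}\rangle\Big)^2\le\mathrm E\frac{|u_1|^{k+1}}{1-|u_1|}\le C_kd^{-(k+1)/2}.\tag{18}$$

Because $P_u$ is singular, the identity (17) needs justification. First apply the Ornstein–Uhlenbeck operator with correlation $t<1$ to $f$ in the variable $a$. Its average over the orthogonal directions has a Hermite series that converges at every point, and the $j$th term has $L^1(P_u)$ norm at most $t^j$. Thus (17) holds for the smoothed function, with factors $t^j$.

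Along a sequence $t\to1$, the smoothed functions converge to $f$ boundedly and $P_0$-almost everywhere. The average of $P_u$ over $u$ is absolutely continuous with respect to $P_0$: given $(Z,Y')$, the vector $a$ is rotation invariant, and $\|a\|^2=Z^2+\chi^2_{d-1}$ has a density. Dominated convergence now proves (17) for almost every $u$.

*Step 3: one query.* The sum of the terms $j\le k$ in (17) is $k^2\zeta$-Lipschitz on the sphere. Its mean has modulus at most $k\zeta/\sqrt d$, because the odd terms have mean zero and $\mathrm E|u_1|^j\le1/d$ for $j\ge2$. By Lévy's inequality [23], a 1-Lipschitz function on the sphere deviates from its mean by more than $x$ with probability at most $2\mathrm e^{-dx^2/C}$. Outside a set of probability $d^{-k}$, the sum therefore has modulus at most $C_k\zeta\sqrt{\log d/d}$.

Take $c_s=c_k^2/12$ and $L_s$ large. By (16), the last bound is at most $(8n)^{-1/2}$. Together with (18) and Chebyshev's inequality, this gives

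$$\Pr_u\{|\mathrm E_{P_u}f|>(2n)^{-1/2}\}\le d^{-k}+8nC_kd^{-(k+1)/2}=O_s(d^{-s-1}).\tag{19}$$

*Step 4: all queries.* Let the oracle answer each query $f$ by $p_0=\mathrm E_{P_0}f$ whenever this is valid. If it is invalid, put $p=\mathrm E_{P_u}f$ and $x=|p-p_0|$. Then

$$\mathrm{Var}_{P_0}f\le p_0(1-p_0)\le p(1-p)+x<2nx^2 .$$

By (19), applied to the standardized query, this has probability $O_s(d^{-s-1})$. If the variance is zero, it has probability zero by absolute continuity.

Fix the internal randomness of the algorithm and run it on the answers $p_0$. Its queries and output then do not depend on $u$. By a union bound, the true run is identical with probability $1-O_s(1/d)$. A fixed output is within $1/2$ of $u$ with probability at most $\Pr\{u_1^2\ge3/4\}\le4/(3d)$. This proves (i).

For (ii), use $Y$ in place of $Y'$, and regard the samples with $|Z|>c_kL^2$ as outliers. The terms $j\le k$ in (17) now vanish, so only the condition $n\le d^s$ is needed. ∎

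Fix $\alpha$, and suppose that $\log(R/\epsilon)$ is polynomially bounded in $d$. Theorems 2 and 3 then have the following consequences for Gaussian features.

- If $L\le(\log d)^{1/4}/\sqrt{\log\log d}$, Algorithm 2 uses polynomial time and polynomially many samples.
- If $L/(\log d)^{1/4}\to\infty$, no SQ algorithm succeeds with polynomially many queries and polynomial $n$, although $O(dL^4)$ samples suffice by Theorem 1.
- If $(\log\log d)^{1/4}\ll L\le(\log d)^{1/4}$, the sample size of Algorithm 2 and the lower bound for polynomially many queries are both $d\,\mathrm e^{\Theta(L^4)}$.

Theorem 3(ii) also explains why the outliers are assumed independent. Without that assumption, no SQ algorithm has a cost of the form $F(L)\,d^{O(1)}$.

## 5 Conclusion

A small error codebook determines the output weights up to $O(L^2\epsilon)$ even when an adversary chooses the modes, provided that the projections of the features have bounded densities. For Gaussian features, such weights can be computed from $d\,\mathrm e^{O(L^4)}$ samples, and the exponent $L^4$ is optimal for SQ algorithms. Both the error and the exponent come from the $L^2$ differences of the codes.

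The results have three limitations. First, only Theorem 1(i) covers the non-Gaussian enhancement nodes of a BLS. Second, the constants in Algorithm 2 are far too large for practical use, and the exponent in its running time carries an extra factor $\log^2 2L$. Third, Theorem 3 concerns SQ algorithms only, and lattice methods have beaten such bounds on exactly discrete data [25]. Its proof remains valid when independent jitter is added to the responses, since this only decreases $\|\zeta_j\|_2$. A practical algorithm for non-Gaussian features is the main problem left open.
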